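# IV-LASSO without Sparsity: Inference for Any Dictionary and Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution theory for instrumental variables (IV) estimators with a LASSO first stage assumes that the first stage is sparse and well estimated. The theory for many weak instruments does without these assumptions but covers linear first stages. This paper extends the second theory to the LASSO, for an arbitrary dictionary and penalty and without splitting the sample. With homoskedastic Gaussian errors, we obtain the exact conditional distribution of IV-LASSO. We show that the classical many-instrument bias correction and standard errors remain valid when the number of instruments is replaced by the LASSO effective dimension. With heteroskedastic, non-Gaussian errors, we average the fit over small perturbations and remove each observation's own leverage. The resulting score satisfies a finite-sample normal approximation. It yields a test whose size is controlled uniformly over all dictionaries, penalties, and first stages. Without the averaging, the studentized score can reject a true null with probability near one.

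**Keywords:** Instrumental Variables, LASSO, Many Weak Instruments, Stein's Method

**JEL Codes:** C12, C26, C36, C55

## 1 Introduction

A researcher who reports an IV-LASSO confidence interval relies on conditions that the data can hardly verify. The theory of Belloni et al. (2012) asks for strong identification, well-behaved sparse eigenvalues, and a penalty large enough to dominate the noise. It also asks that $s$ of the $p$ technical instruments approximate the first stage, with $s^2\log^2(p\vee n)=o(n)$. In empirically calibrated designs, LASSO-based IV estimators can be badly biased (Angrist and Frandsen, 2022).

Ma, Navjeevan, and Salahub (2026) document that the significance of an IV-LASSO estimate can change with the dictionary and the penalty. They show that the cost of overfitting is governed by the effective dimension $d$ of the fit, which enters their second-order criterion as the number of instruments enters that of Donald and Newey (2001). Their analysis is homoskedastic and keeps $s=o(\sqrt n)$, so the cost is asymptotically negligible. How should one conduct inference when it is not?

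For a linear first stage the answer is known. One removes the own-observation bias and adds a second term to the variance (Nagar, 1959; Bekker, 1994; Chao et al., 2012). The proofs rest on central limit theorems for quadratic forms, and the score of IV-LASSO is not close to a quadratic form when the selected instruments are largely noise. Fitting the first stage on half of the sample avoids the problem (Angrist and Krueger, 1995), but Section 3.2 gives a design in which half of the sample cannot detect a first stage that the full sample can use.

This paper develops many-weak-instrument theory for the LASSO. It imposes no sparsity, eigenvalue, or beta-min condition, no lower bound on the penalty, and no bound on $p$.

We begin with homoskedastic Gaussian errors. Theorem 1 gives the exact distribution of IV-LASSO conditional on the LASSO residual and the direction of the fit. The dictionary, penalty, and first stage enter through three scalars, two of which are observed. Theorem 2 shows that subtracting $(d/n)x$ from the fitted instrument restores normal inference with an unknown error covariance, even when $d$ is proportional to $n$. It also gives a necessary and sufficient condition for the uncorrected score test to be asymptotically standard normal.

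The main result, Theorem 3, allows heteroskedastic and non-Gaussian errors, including a binary endogenous variable. The common factor $d/n$ is replaced by an observation-specific leverage, and the fit is averaged over Gaussian perturbations of the response. The studentized score is then close to normal, with a constant that does not depend on the dictionary, penalty, or first stage. The proof uses only that the fit is Lipschitz, so it covers every least-squares first stage with a convex penalty. Proposition 1 shows that the averaging cannot be dropped.

The two parts use different arguments. In the Gaussian model, stretching the LASSO fit while holding its residual fixed never changes the selected instruments, so the length of the fit has an explicit conditional law. The underlying factorization is the one behind Steiner's formula (see McCoy and Tropp, 2014), and conditioning on a direction appears in Yang et al. (2016). With general errors, we write leave-out differences of the averaged fit as inner products with orthogonal likelihood ratios. This gives dimension-free bounds on first and second differences, which we use in a version of Stein's method in the spirit of Chatterjee (2008). Averaging a fit over perturbed responses goes back to Breiman (2000).

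Our results extend the literature on jackknife methods with many instruments (Angrist et al., 1999; Chao et al., 2012; Hansen and Kozbur, 2014; Mikusheva and Sun, 2022; Navjeevan, 2023; Matsushita and Otsu, 2024). In that literature the matrix that forms the instrument depends only on the exogenous variables. Work on machine-learned instruments relies on cross-fitting and convergence of the learner (Chernozhukov et al., 2018; Yu, 2026). Bi et al. (2020) condition on the model selected by a randomized LASSO and simulate the null distribution.

The analysis also relates to work on Stein's identity for nonsmooth estimators. We use the geometry of Tibshirani and Taylor (2012) and the second-order identity of Bellec and Zhang (2021), which Ma et al. (2026) brought to this problem. Bellec and Zhang (2023) prove normality of the Gaussian Stein statistic when its linear or quadratic part dominates, and Goldstein et al. (2017) treat projections onto cones.

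Section 2 describes the model and the corrected instruments. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The entrywise product is $a\circ b$, and $\Phi$ is the standard normal distribution function. A studentized statistic is set to zero when its variance estimate is not positive.

## 2 Model and Setup

There is one endogenous regressor, and the instruments are treated as fixed. For $i=1,\dots,n$,

$$y_i=\beta x_i+\varepsilon_i,\qquad x_i=\Pi_i+v_i,\qquad \mathbb E[\varepsilon_i]=\mathbb E[v_i]=0. \tag{2.1}$$

The pairs $(\varepsilon_i,v_i)$ are independent across $i$. The vector $\Pi\in\mathbb R^n$ is unknown and need not bear any relation to the dictionary. We write $\varepsilon(b):=y-bx$.

### 2.1 The First Stage and Its Effective Dimension

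A candidate first stage is a nonrandom dictionary $Z\in\mathbb R^{n\times p}$ together with a nonrandom penalty $\lambda>0$. For a response $w\in\mathbb R^n$, let

$$f(w):=Z\widehat\pi(w),\qquad \widehat\pi(w)\in\arg\min_\pi\ \frac1{2n}\|w-Z\pi\|^2+\lambda\|\pi\|_1 .$$

The fitted instrument is $\widehat\Pi:=f(x)$, the residual is $u:=x-\widehat\Pi$, and the IV-LASSO estimator is $\widehat\beta:=\widehat\Pi'y/\widehat\Pi'x$. The effective dimension $d$ is the rank of the columns $Z_j$ for which $|Z_j'u|=n\lambda$. When the LASSO solution is unique and $x$ has a density, $d$ is almost surely the number of selected instruments.

We use three facts from Tibshirani and Taylor (2012). The residual is the Euclidean projection of the response onto the polyhedron

$$\mathcal K:=\{u:\|Z'u\|_\infty\le n\lambda\}.$$

Both the fit and the residual are 1-Lipschitz in the response. Almost everywhere, the Jacobian $Df$ is an orthogonal projection whose rank is the effective dimension.

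### 2.2 Corrected Instruments

Under homoskedasticity we use the instrument

$$q:=\widehat\Pi-\frac dn\,x. \tag{2.2}$$

For least squares on $K$ instruments, $d=K$ and (2.2) gives the usual bias-corrected two-stage least squares estimator.

Under heteroskedasticity a common factor does not remove the bias, even for least squares. We then proceed as follows. Fix $M>0$ and $\tau>0$, and let $w_i$ be $x_i$ winsorized at $\pm M$. If the regressor is bounded by $M$, then $w=x$. For $G\sim N(0,I_n)$ independent of the data, define the averaged fit

$$\bar f(w):=\mathbb E_G[f(w+\tau G)].$$

Let $w^i$ denote $w$ with entry $i$ set to zero, and let $w^{ij}$ have entries $i$ and $j$ set to zero. Define

$$g_i:=\bar f_i(w^i),\qquad A_{ij}:=\bar f_i(w^i)-\bar f_i(w^{ij}),\qquad d_\tau:=\frac1{\tau^2}\sum_i\operatorname{Var}_G\big(f_i(w+\tau G)\big). \tag{2.3}$$

The instrument $g_i$ does not depend on observation $i$. The entry $A_{ij}$ is the effect of observation $j$ on that instrument, and $A_{ii}=0$.

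These objects parallel (2.2). By the fundamental theorem of calculus, $g_i$ equals $\bar f_i(w)$ minus $w_i$ times an average of the leverage $(Df)_{ii}$, and the leverages sum to the effective dimension. The Gaussian Poincaré inequality shows that $d_\tau$ is at most the average effective dimension of the perturbed fits. For least squares with projection matrix $P$ of rank $K$, we have $g_i=\sum_{j\ne i}P_{ij}w_j$, $A_{ij}=P_{ij}w_j$ for $j\neq i$, and $d_\tau=K$.

All quantities in (2.3) are weighted averages of the same full-sample fits. With $\ell_i:=\exp(-w_iG_i/\tau-w_i^2/2\tau^2)$, a Gaussian change of mean gives

$$g_i=\mathbb E_G[f_i(w+\tau G)\,\ell_i],\qquad A_{ij}=\mathbb E_G[f_i(w+\tau G)\,\ell_i(1-\ell_j)]\quad(j\ne i). \tag{2.4}$$

## 3 Main Results

Sections 3.1 and 3.2 study the ordinary LASSO fit under Gaussian errors. Sections 3.3 and 3.4 study the instrument $g$ under moment conditions.

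### 3.1 The Exact Distribution

**Assumption 1** (Gaussian Errors). The pairs $(\varepsilon_i,v_i)$ are i.i.d. $N(0,\Omega)$. The matrix $\Omega$ is fixed and nonsingular, with variances $\sigma_\varepsilon^2,\sigma_v^2$ and covariance $\sigma_{\varepsilon v}\ne0$.

On the event $\widehat\Pi\ne0$, let $\theta:=\widehat\Pi/\|\widehat\Pi\|$, and set $\theta:=0$ otherwise. Let $\mathcal F$ be the $\sigma$-field generated by $(u,\theta)$. It determines $d$ and the two scalars

$$a:=\theta'u=\frac{n\lambda\|\widehat\pi\|_1}{\|\widehat\Pi\|},\qquad \mu:=\theta'\Pi .$$

The first is an observed measure of shrinkage. The second is the unobserved strength of the selected instrument. Below, $\phi_\Omega$ is the $N(0,\Omega)$ density and $(t)_+^0$ means $\mathbf 1\{t>0\}$.

**Theorem 1** (Exact Conditional Distribution). *Suppose Assumption 1 holds. Let $e:=\theta'\varepsilon$ and $t:=\theta'x$, so that $\widehat\beta-\beta=e/t$. For every $n$, $Z$, $\lambda$, and $\Pi$, the following hold on the event $\widehat\Pi\ne0$.*

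*(i) Given $\mathcal F$, the density of $(e,t)$ is proportional to*

$$(t-a)_+^{d-1}\,\phi_\Omega(e,\,t-\mu). \tag{3.1}$$

*(ii) Let $\gamma:=\sigma_{\varepsilon v}/\sigma_\varepsilon^2$ and $r_0:=\|\widehat\Pi\|-\gamma e$. Given $\mathcal F$ and $r_0$, the density of $e$ is proportional to*

$$(r_0+\gamma e)_+^{d-1}\exp(-e^2/2\sigma_\varepsilon^2). \tag{3.2}$$

Without its first factor, (3.1) is the just-identified normal IV model with the nonrandom instrument $\theta$. That factor therefore contains the entire effect of selection and overfitting. Two-stage least squares with $d$ instruments has the same conditional law with $a=0$.

The law (3.2) does not involve $\Pi$. If the reduced-form covariance is known, as in Moreira (2003), then $e$, $\gamma$, and $\sigma_\varepsilon^2$ are known under a null hypothesis on $\beta$. In that case (3.2) gives an exact test from one LASSO fit and a one-dimensional integral.

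### 3.2 Feasible Inference

When $p>n$ and the first stage is unrestricted, the reduced-form covariance cannot be treated as known. The corrected instrument $q$ does not require it. Define

$$\widetilde V(b):=\frac{\|\varepsilon(b)\|^2}{n}\,\|q\|^2+\Big(\frac{x'\varepsilon(b)}n\Big)^2d\Big(1-\frac dn\Big),\qquad \widetilde\beta:=\frac{q'y}{q'x}.$$

**Theorem 2** (Many-Instrument Asymptotics for the LASSO). *Suppose Assumption 1 holds. Consider any sequence of dictionaries, penalties, and first stages with*

$$\|\Pi\|^2=O(n),\qquad \limsup \mathbb E[d]/n<1,\qquad \|\widehat\Pi\|^2+d\to_p\infty .$$

*(i) The score statistic satisfies $q'\varepsilon/\widetilde V(\beta)^{1/2}\to_d N(0,1)$.*

*(ii) If also $(q'x)^2/(\|q\|^2+d)\to_p\infty$, then $\widetilde\beta\to_p\beta$ and*

$$\frac{q'x\,(\widetilde\beta-\beta)}{\widetilde V(\widetilde\beta)^{1/2}}\to_d N(0,1).$$

*(iii) The uncorrected statistic $\widehat\Pi'\varepsilon/(\sigma_\varepsilon\|\widehat\Pi\|)$ converges to $N(0,1)$ if and only if $d/\|\widehat\Pi\|\to_p0$.*

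The conditions on the fit say only that it is neither trivial nor saturated. Part (i) allows $\Pi=0$, so inverting the score test gives confidence sets that are robust to weak identification. The additional conditions in parts (ii) and (iii) concern observed quantities.

The following design, a version of the rare and weak signal model in Donoho and Jin (2004), shows what the theorem adds. Take $\sigma_v=1$ and $p$ instruments that are orthonormal in each half of the sample. Each first-stage coefficient is independently nonzero with probability $p^{-0.6}$, in which case it equals $\pm(0.3\log p/n)^{1/2}$ with a random sign. Set $\lambda=(1.2\log p/n)^{1/2}$.

The LASSO is then soft thresholding. Up to logarithmic factors, normal tail probabilities show that $\|\Pi\|^2$, $d$, and $\|q\|^2$ have order $p^{0.4}$, while $q'x$ has order $p^{0.25}$. Three things follow.

- Almost all selected instruments are irrelevant, and IV-LASSO has the same asymptotic bias as ordinary least squares.
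- The condition $\|\Pi\|^2/\sqrt p\to\infty$ for linear jackknife estimators fails.
- A half-sample first stage cannot be distinguished from $\Pi=0$, because the chi-squared divergence between the two laws is $O(p^{-0.05})$.

Nevertheless, the ratio in Theorem 2(ii) grows like $p^{0.1}$, so $\widetilde\beta$ is consistent and asymptotically normal.

### 3.3 Heteroskedastic and Non-Gaussian Errors

**Assumption 2** (Moments). There is a constant $C_0$ such that, for every $i$,

$$\mathbb E[\varepsilon_i^4\mid w_i]\le C_0,\qquad \mathbb E[x_i^2\mid w_i]\le C_0,\qquad \mathbb E[\operatorname{Var}(\varepsilon_i\mid w_i)]\ge 1/C_0 .$$

The errors may be discrete or skewed. Their variances, and the sign and size of their correlation, may vary across observations.

Define the score and its variance estimate by

$$U(b):=\sum_i g_i\varepsilon_i(b),\qquad \widehat V(b):=\sum_i g_i^2\varepsilon_i(b)^2+\sum_{i,j}A_{ij}A_{ji}\,\varepsilon_i(b)\varepsilon_j(b). \tag{3.3}$$

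For least squares and a bounded regressor, $U/\widehat V^{1/2}$ is the jackknife score statistic of Matsushita and Otsu (2024). Let $V:=\mathbb E[U(\beta)^2]$ and

$$\Lambda:=\max_i\mathbb E[g_i^2]+(1+\mathbb E[d_\tau])^{2/3},\qquad \widehat\Lambda:=\max_i g_i^2+(1+d_\tau)^{2/3}.$$

**Theorem 3** (Uniform Normal Approximation). *Suppose Assumption 2 holds. There is a constant $C$, depending only on $(C_0,M,\tau)$, such that the following hold for every $n$, $Z$, $\lambda$, and $\Pi$.*

*(i) We have $\mathbb E[U(\beta)]=0$, $\mathbb E[\widehat V(\beta)]=V\ge\mathbb E\|g\|^2/C_0$, and*

$$\sup_t\left|\,\mathbb P\left(\frac{U(\beta)}{\widehat V(\beta)^{1/2}}\le t\right)-\Phi(t)\right|\le C\left(\frac\Lambda V\right)^{1/4}. \tag{3.4}$$

*(ii) For all $z\ge1$ and $\kappa\ge1$,*

$$\mathbb P\Big(U(\beta)^2>z^2\max\{\widehat V(\beta),\ \kappa\widehat\Lambda\}\Big)\le 2(1-\Phi(z))+C\kappa^{-1/6}. \tag{3.5}$$

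*The same statements hold for every 1-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$.*

The bound (3.4) vanishes when no observation dominates the instrument and $\mathbb E\|g\|^2$ is large relative to $(1+\mathbb E[d_\tau])^{2/3}$. Noise in the fit counts toward $\mathbb E\|g\|^2$, so this is not an identification condition. For least squares with $K$ instruments, leverages bounded away from one, and nondegenerate $w_i$, the norm $\mathbb E\|g\|^2$ is at least of order $K$ even when $\Pi=0$.

Part (ii) needs no condition on the design at all. With any $\kappa=\kappa_n\to\infty$, the test in (3.5) has asymptotic size at most its nominal level, uniformly over dictionaries, penalties, and first stages.

The last sentence of the theorem covers the elastic net, group LASSO, SLOPE, total-variation penalties, and convex shape constraints, since each of these fits is a proximal map. The constant obtained in the proof grows exponentially in $M^2/\tau^2$, so it permits $\tau$ to shrink only slowly. The next result shows that $\tau$ cannot be set to zero.

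**Proposition 1** (Averaging Is Needed). *Define $g$ and $A$ with $f$ in place of $\bar f$. For every integer $k\ge3$, there is a sequence of dictionaries and an i.i.d. model with a binary regressor, satisfying Assumption 2, such that*

$$\max_i\mathbb E[g_i^2]+n^{2/3}=o(V),$$

*and yet $|U(\beta)|/\widehat V(\beta)^{1/2}=k+o_p(1)$ on an event whose probability tends to $1-2/k$.*

### 3.4 Estimation and Candidate Selection

Define the estimator, its standard error, and the strength of its instrument by

$$\check\beta:=\frac{g'y}{g'x},\qquad \mathrm{se}:=\frac{\widehat V(\check\beta)^{1/2}}{|g'x|},\qquad H:=\mathbb E[g'\Pi].$$

**Corollary 1** (Estimation and Selection). *Suppose Assumption 2 holds, with $(C_0,M,\tau)$ fixed.*

*(i) Suppose that $\Lambda/V\to0$ and*

$$\frac{H^2}{\|\Pi\|^2+V+(\mathbb E[d_\tau])^2/V}\to\infty. \tag{3.6}$$

*Then $\check\beta\to_p\beta$, $\ \mathrm{se}\cdot|H|/\sqrt V\to_p1$, and $(\check\beta-\beta)/\mathrm{se}\to_dN(0,1)$.*

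*(ii) Suppose that $|x_i|\le M$, $\|\Pi\|\to\infty$, and $\mathbb E\|f(x+\tau G)-\Pi\|^2=o(\|\Pi\|^2)$. Then the conditions of (i) hold, and*

$$\check\beta-\beta=\frac{\Pi'\varepsilon}{\|\Pi\|^2}+o_p(\|\Pi\|^{-1}).$$

*(iii) Suppose that each of a fixed number of candidates $c$ satisfies the conditions of (i). Fix $\epsilon>0$, draw weights $\omega_c$ uniformly from $[1,1+\epsilon]$, independently of each other and of the data, and let $\widehat c$ minimize $\omega_c\,\mathrm{se}_c$. Then*

$$\frac{\check\beta_{\widehat c}-\beta}{\mathrm{se}_{\widehat c}}\to_dN(0,1),\qquad \mathrm{se}_{\widehat c}\le(1+\epsilon)\min_c\mathrm{se}_c .$$

For least squares in a balanced, correctly specified design, (3.6) reduces to the familiar condition $\|\Pi\|^2/\sqrt K\to\infty$. Part (ii) says that prediction consistency alone makes $\check\beta$ equivalent to the estimator that knows $\Pi$. Part (iii) addresses the selection problem of Ma et al. (2026) when the candidates differ at first order. The random weights prevent near ties from being broken by noise that is correlated with the estimates.

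## 4 Conclusion

The effective dimension plays the role of the number of instruments throughout the many-instrument theory of IV-LASSO. In the Gaussian model this is an exact conditional statement. With general errors, an observation-specific version of the correction gives valid inference without sparsity.

The results cover one endogenous regressor, independent observations, and penalties that are nonrandom or selected as in Corollary 1. They do not cover post-LASSO, whose fit is discontinuous. We have not tried to optimize the exponents or the constant in Theorem 3.

## Appendix A: Proofs for Gaussian Errors

Both appendices use the following standard results.

- **Gaussian Poincaré inequality.** If $G\sim N(0,I)$ and $F$ is locally Lipschitz, then $\operatorname{Var}F(G)\le\mathbb E\|\nabla F\|^2$. Also $\mathbb E|F-\mathbb EF|^4\le C\,\mathbb E\|\nabla F\|^4$ for an absolute constant $C$ (Pisier, 1986). Lipschitz functions of $G$ are sub-Gaussian.
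- **Efron–Stein inequality.** If $F$ is a function of independent variables and $F^l$ does not depend on the $l$th, then $\operatorname{Var}F\le\sum_l\mathbb E(F-F^l)^2$ (Boucheron et al., 2013, Theorem 3.1).
- **Stein's bounds.** The Kolmogorov distance from $S$ to $N(0,1)$ is at most the supremum of $|\mathbb E[F'(S)-SF(S)]|$ over bounded $F$ with $|F'|\le1$. The Wasserstein distance is at most the same supremum over $F$ with $|F'|\le1$ and $|F''|\le2$. The Kolmogorov distance is at most twice the square root of the Wasserstein distance (Chen et al., 2011, Chapters 2 and 3).

In this appendix we write $m:=\widehat\Pi$ and $r:=\|m\|$.

### A.1 Proof of Theorem 1

Let $F$ be a nonempty face of $\mathcal K$, with normal cone $N_F$. The projection $u$ lies in the relative interior of $F$ exactly when $x\in\operatorname{ri}F+N_F$. These finitely many sets partition $\mathbb R^n$.

On each such set, the span of $N_F$ is the span of the columns with $|Z_j'u|=n\lambda$. It has dimension $d$ and is the orthogonal complement of the directions in $F$. Lebesgue measure therefore factors as $du\,dm$. For $d\ge1$, polar coordinates in the cone $N_F$ give

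$$dx=r^{d-1}\,dr\,d\theta\,du,$$

and $r$ ranges over all of $(0,\infty)$ whatever the value of $(u,\theta)$.

The density of $x$ is proportional to $\exp(-\|u+r\theta-\Pi\|^2/2\sigma_v^2)$. Hence the conditional density of $r$ given $\mathcal F$ is proportional to

$$r^{d-1}\exp\{-(r+a-\mu)^2/2\sigma_v^2\},\qquad r>0. \tag{A.1}$$

Now $t=r+a$. Given $x$, the variable $e$ is normal with mean $\sigma_{\varepsilon v}(t-\mu)/\sigma_v^2$ and variance $\sigma_\varepsilon^2-\sigma_{\varepsilon v}^2/\sigma_v^2$. Multiplying the two densities gives (i).

For (ii), note that $\phi_\Omega(e,t-\mu)$ is the product of $\exp(-e^2/2\sigma_\varepsilon^2)$ and a function of $t-\gamma e=r_0+a$. Substituting $t-a=r_0+\gamma e$ in (3.1) gives (3.2). ∎

### A.2 Proof of Theorem 2

**Lemma 1** (Radial Stein Identity). *Let $r>0$ have density proportional to $r^{d-1}e^{-(r-\nu)^2/2}$, where $d\ge1$ and $\nu\in\mathbb R$. Put $\zeta:=r(r-\nu)-d$ and $W:=\mathbb E[r^2]+d$. For locally Lipschitz $\Psi$ whose derivative has polynomial growth,*

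$$\mathbb E[\zeta\Psi(r)]=\mathbb E[r\Psi'(r)]. \tag{A.2}$$

*Moreover, $\operatorname{Var}r\le1$, $\mathbb E[\zeta^2]=W$, and*

$$\sup_t|\mathbb P(\zeta\le t\sqrt W)-\Phi(t)|\le5/\sqrt W.$$

*Proof.* The derivative of $r^de^{-(r-\nu)^2/2}$ is $-\zeta r^{d-1}e^{-(r-\nu)^2/2}$, so integration by parts gives (A.2). The negative log density has second derivative at least one, so $\operatorname{Var}r\le1$ (Brascamp and Lieb, 1976).

Since $r\,\partial_r\zeta=r^2+d+\zeta$, identity (A.2) gives

$$\mathbb E[\zeta F(\zeta)]=\mathbb E[(r^2+d+\zeta)F'(\zeta)].$$

In particular, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=W$. By Cauchy–Schwarz,

$$\mathbb E|r^2-\mathbb Er^2|\le2\,\mathbb E|r^2-(\mathbb Er)^2|\le4\sqrt W.$$

Thus $\mathbb E|r^2+d+\zeta-W|\le5\sqrt W$, and Stein's bound finishes the proof. ∎

Rescale so that $\sigma_\varepsilon=\sigma_v=1$. Write $\varepsilon=\rho v+\sqrt{1-\rho^2}\,\eta$, where $\rho\ne0$ and $\eta\sim N(0,I_n)$ is independent of $x$. Put $\alpha:=d/n$ and $\zeta:=v'm-d$. By (A.1), Lemma 1 applies conditionally on $\mathcal F$ with $\nu=\mu-a$. When $d=0$, both $m$ and $\zeta$ vanish.

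**Step 1: the uncorrected score.** Let $V_0:=\mathbb E[r^2\mid\mathcal F]+\rho^2d$. The conditional Markov inequality and $r^2+d\to_p\infty$ give $V_0\to_p\infty$. We can write

$$\varepsilon'm-\rho d=\rho\zeta+\sqrt{1-\rho^2}\,r\,\xi,$$

where $\xi\sim N(0,1)$ is independent of $x$. Lemma 1 gives $r=\mathbb E[r^2\mid\mathcal F]^{1/2}+O_p(1)$ and conditional asymptotic normality of $\zeta$. Therefore

$$\sup_t\Big|\mathbb P\big(\varepsilon'm-\rho d\le t\sqrt{V_0}\,\big|\,\mathcal F\big)-\Phi(t)\Big|\to_p0,\qquad \frac{r^2+\rho^2d}{V_0}\to_p1. \tag{A.3}$$

If $d/r\to_p0$, then also $d/r^2\to_p0$, and (A.3) gives $\varepsilon'm/r\to_dN(0,1)$.

Conversely, (A.3) gives $\mathbb P(\varepsilon'm>0)=\mathbb E[\Phi(\rho d/\sqrt{V_0})]+o(1)$. This tends to $1/2$ only if $d^2/V_0\to_p0$, which implies $d/r\to_p0$. This proves (iii).

**Step 2: concentration of $\alpha$.** Let $m^\circ:=m-\mathbb Em$. The Poincaré inequality gives $\mathbb E\|m^\circ\|^2\le n$ and

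$$\operatorname{Var}(v'm^\circ)\le\mathbb E\|m^\circ+(Df)v\|^2\le4n.$$

The second-order Stein identity of Bellec and Zhang (2021) gives

$$\mathbb E(v'm^\circ-d)^2=\mathbb E\|m^\circ\|^2+\mathbb E\operatorname{tr}[(Df)^2]\le2n.$$

Hence $\operatorname{Var}d\le12n$. Passing to a subsequence, we may assume that $\alpha\to\alpha_0\in[0,1)$ in $L^2$.

Let $V_1:=\|q\|^2+\rho^2d(1-\alpha)$. We next show that $q'\varepsilon/\sqrt{V_1}\to_dN(0,1)$.

**Step 3: the case $\alpha_0=0$.** We have

$$q'\varepsilon=(\varepsilon'm-\rho d)-\alpha(\varepsilon'x-\rho n).$$

The last term and $\|q-m\|$ are both of the form $\alpha\,O_p(\sqrt n)=\sqrt d\,o_p(1)$. The claim follows from (A.3).

**Step 4: the case $\alpha_0>0$.** The norms $\|m\|$, $\|u\|$, and $\|x\|$ are 1-Lipschitz in $v$ and have second moments of order at most $n$. Along a further subsequence, there are constants $b_1,b_2,b_3$ such that

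$$\|m\|^2/n\to b_1,\qquad m'x/n\to b_2,\qquad \|x\|^2/n\to b_3$$

in $L^1$. Also $v'm/n=(d+\zeta)/n\to\alpha_0$ in $L^1$.

Let $\zeta_0:=v'x-n$, and let $\varphi_n(s,t)$ be the characteristic function of $(\zeta,\zeta_0)/\sqrt n$. Holding $(u,\theta)$ fixed also holds $d$ fixed, so

$$r\,\partial_r\zeta=\|m\|^2+v'm,\qquad r\,\partial_r\zeta_0=m'x+v'm .$$

Applying (A.2) conditionally on $\mathcal F$ gives, locally uniformly in $(s,t)$,

$$\partial_s\varphi_n(s,t)=-\{s(b_1+\alpha_0)+t(b_2+\alpha_0)\}\varphi_n(s,t)+o(1).$$

Since $\zeta_0=v'\Pi+\|v\|^2-n$, we have $\varphi_n(0,t)\to\exp\{-t^2(b_3+1)/2\}$. Integrating in $s$ shows that $(\zeta,\zeta_0)/\sqrt n$ is asymptotically normal, with variances $b_1+\alpha_0$ and $b_3+1$ and covariance $b_2+\alpha_0$.

It follows that $v'q/\sqrt n=(\zeta-\alpha\zeta_0)/\sqrt n$ is asymptotically normal with variance

$$(b_1-2\alpha_0b_2+\alpha_0^2b_3)+\alpha_0(1-\alpha_0).$$

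The first term is the limit of $\|q\|^2/n$. Given $x$, we have $\eta'q\sim N(0,\|q\|^2)$. Combining the two parts of $\varepsilon'q$ proves the claim, because $V_1/n$ has a positive limit.

**Step 5: studentization.** If $b\to_p\beta$, then $\|\varepsilon(b)\|^2/n\to_p1$ and $x'\varepsilon(b)/n\to_p\rho$. Hence $\widetilde V(b)/V_1\to_p1$. Taking $b=\beta$ gives (i). Under the condition in (ii), $\widetilde\beta-\beta=q'\varepsilon/q'x\to_p0$, and taking $b=\widetilde\beta$ gives (ii). ∎

## Appendix B: Proofs for General Errors

Throughout, $f$ is any 1-Lipschitz map, and $C$ denotes constants that depend only on $(C_0,M,\tau)$. For a function $F$ of the data, $F^l$ is its value when $(\varepsilon_l,x_l)$ is set to zero, and $\Delta_lF:=F-F^l$. Thus $A_{ij}=\Delta_jg_i$.

Let $B_{ijl}:=\Delta_l\Delta_jg_i$ when $i,j,l$ are distinct, and let $B_{ijl}:=0$ otherwise. This array is symmetric in its last two indices.

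### B.1 Bounds on Leave-Out Differences

**Lemma 2** (Dimension-Free Bounds). *The following hold for every $w\in[-M,M]^n$.*

*(a) For each $i$, $\ \sum_jA_{ij}^2+\sum_{j,l}B_{ijl}^2\le C\operatorname{Var}_G(f_i(w+\tau G))\le C$.*

*(b) $\|A\|_{\mathrm{op}}\le C$.*

*(c) For every matrix $N$, $\ \sum_l\big(\sum_{i,j}N_{ij}B_{ijl}\big)^2\le C\|N\|_F^2$. Equivalently, $\sum_{i,j}\big(\sum_lc_lB_{ijl}\big)^2\le C\|c\|^2$ for every vector $c$. In particular, $\sum_{i,j}B_{ijl}^2\le C$ for each $l$.*

*(d) $\sum_l(\Delta_ld_\tau)^2\le Cd_\tau$.*

*Proof.* All expectations in this proof are over $G$. Put

$$\tilde f:=f(w+\tau G)-\bar f(w),\qquad \psi_j:=1-\ell_j,\qquad X_i:=\tilde f_i\ell_i-\mathbb E[\tilde f_i\ell_i].$$

The $\psi_j$ are independent with mean zero. Let $\dot\ell_j:=\partial\ell_j/\partial G_j$. Each fixed moment of $\ell_j$, $\dot\ell_j$, and $\tilde f_j$ is bounded by a constant. The change of mean behind (2.4) gives, for distinct indices,

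$$A_{ij}=\mathbb E[\tilde f_i\ell_i\psi_j]=\mathbb E[X_i\psi_j],\qquad B_{ijl}=\mathbb E[\tilde f_i\ell_i\psi_j\psi_l]=\mathbb E[X_i\psi_j\psi_l].$$

(a) For fixed $i$, consider the variables $\ell_i\psi_j$ with $j\ne i$, and $\ell_i\psi_j\psi_l$ with $j<l$ and $j,l\ne i$. They are mutually orthogonal and have bounded norms. Bessel's inequality gives the first bound, and the Poincaré inequality gives the second.

(b) For a fixed vector $c$,

$$\nabla(c'X)=\tau(Df)'(c\circ\ell)+c\circ\tilde f\circ\dot\ell .$$

Since $\|Df\|_{\mathrm{op}}\le1$, the squared norm of this gradient is at most $C\sum_ic_i^2(\ell_i^2+\tilde f_i^2\dot\ell_i^2)$. The fourth-moment Poincaré inequality and Minkowski's inequality give

$$\mathbb E(c'X)^4\le C\|c\|^4. \tag{B.1}$$

By Bessel's inequality, $\sum_j(\mathbb E[(c'X)\psi_j])^2\le C\|c\|^2$. So the matrix with entries $\mathbb E[X_i\psi_j]$ has bounded operator norm. Deleting its diagonal gives $A$ and at most doubles the norm.

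(c) We may assume that $N$ has zero diagonal. Let $Q:=X'N\psi$. Then

$$\nabla Q=\tau(Df)'(\ell\circ N\psi)+\tilde f\circ\dot\ell\circ N\psi-\dot\ell\circ N'X .$$

Independence gives $\mathbb E(N\psi)_i^4\le C(\sum_jN_{ij}^2)^2$, and (B.1) gives $\mathbb E(N'X)_j^4\le C(\sum_iN_{ij}^2)^2$. Applying Cauchy–Schwarz coordinate by coordinate, we obtain

$$\operatorname{Var}Q\le\mathbb E\|\nabla Q\|^2\le C\|N\|_F^2.$$

Separating the terms with $i=l$ or $j=l$ gives

$$\sum_{i,j}N_{ij}B_{ijl}=\mathbb E[Q\psi_l]-\mathbb E[X_l\psi_l(N\psi)_l]-\mathbb E[\psi_l^2(N'X)_l].$$

By Bessel's inequality, the squares of the first term sum over $l$ to at most $C\operatorname{Var}Q$. The squares of the other two terms are at most $C\sum_jN_{lj}^2$ and $C\sum_iN_{il}^2$. This proves the first form of (c), and the second is its adjoint.

(d) We have $\tau^2d_\tau=\mathbb E\|\tilde f\|^2$ and $\tau^2d_\tau^{\,l}=\mathbb E[\|\tilde f\|^2\ell_l]-\|\mathbb E[\tilde f\ell_l]\|^2$. Hence

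$$\tau^2\Delta_ld_\tau=\mathbb E[\|\tilde f\|^2\psi_l]+\|\mathbb E[\tilde f\psi_l]\|^2 .$$

By the Bessel and Poincaré inequalities, the squares of the first term sum to at most $C\operatorname{Var}\|\tilde f\|^2\le Cd_\tau$. For the second term, $\|\mathbb E[\tilde f\psi_l]\|=\|\bar f(w)-\bar f(w^l)\|\le M$, and Bessel's inequality gives $\sum_l\|\mathbb E[\tilde f\psi_l]\|^2\le Cd_\tau$. ∎

The next lemma is a leave-out analogue of the second-order Stein identity.

**Lemma 3** (Leave-Out Variance Identity). *Suppose that each $k_j$ is square integrable and does not depend on observation $j$, and that each $k_j^l$ is square integrable. Then $\mathbb E\sum_j\varepsilon_jk_j=0$ and*

$$\begin{aligned}\mathbb E\Big(\sum_j\varepsilon_jk_j\Big)^2&=\sum_j\mathbb E[\varepsilon_j^2k_j^2]+\sum_{j\ne l}\mathbb E[\varepsilon_j\varepsilon_l(\Delta_lk_j)(\Delta_jk_l)]\\ &\le C\,\mathbb E\Big[\sum_jk_j^2+\sum_{j\ne l}(\Delta_lk_j)^2\Big].\end{aligned}$$

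*The same holds with $v_j$ in place of $\varepsilon_j$.*

*Proof.* The mean is zero by independence. For $j\ne l$, write

$$k_jk_l=k_j^lk_l+(\Delta_lk_j)k_l^j+(\Delta_lk_j)(\Delta_jk_l).$$

The first product does not depend on observation $l$, and the second does not depend on observation $j$. Both have mean zero after multiplication by $\varepsilon_j\varepsilon_l$.

For the inequality, bound each remaining cross term by $\frac12\{\varepsilon_j^2(\Delta_lk_j)^2+\varepsilon_l^2(\Delta_jk_l)^2\}$, and use the independence of $\varepsilon_j$ and $\Delta_lk_j$. ∎

### B.2 Proof of Theorem 3

Write $U:=U(\beta)$ and $\widehat V:=\widehat V(\beta)$. Lemma 3 with $k_j=g_j$ gives $\mathbb EU=0$ and $\mathbb E\widehat V=V$. Since $g_i$ is independent of $w_i$,

$$V\ge\mathbb E\operatorname{Var}(U\mid w)=\sum_i\mathbb E[\operatorname{Var}(\varepsilon_i\mid w_i)]\,\mathbb E[g_i^2]\ge\mathbb E\|g\|^2/C_0 .$$

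Define

$$s_i:=g_i^2+\sum_jA_{ij}^2+\sum_{j,l}B_{ijl}^2,\qquad \mathcal E:=\sum_i\mathbb E[s_i].$$

Since $g_i^j=g_i-A_{ij}$, we have $(g_i^j)^2\le2s_i$. The Efron–Stein inequality and Lemma 2(a) give

$$\operatorname{Var}(g_i^2)\le\sum_l\mathbb E(2g_iA_{il}-A_{il}^2)^2\le C\,\mathbb E[s_i]. \tag{B.2}$$

Together with Lemma 2(a), this yields

$$\mathcal E\le C(V+\mathbb E[d_\tau]),\qquad \sum_i\mathbb E[g_i^4]\le C(\mathcal E+\Lambda V). \tag{B.3}$$

**Step 1: the Stein identity.** We have $\Delta_iU=\varepsilon_ig_i+h_i$, where $h_i:=\sum_j\varepsilon_jA_{ji}$. Neither $g_i$ nor $U^i$ depends on observation $i$. So for Lipschitz $F$,

$$\mathbb E[UF(U)]=\sum_i\mathbb E\big[\varepsilon_ig_i\{F(U)-F(U^i)\}\big].$$

Expand $F(U^i)$ around $U$. Stein's bound then shows that the Wasserstein distance from $U/\sqrt V$ to $N(0,1)$ is at most

$$\frac{\mathbb E|\Gamma-V|}V+\frac1{V^{3/2}}\sum_i\mathbb E\big[|\varepsilon_ig_i|(\Delta_iU)^2\big],\qquad \Gamma:=\sum_i\varepsilon_ig_i\,\Delta_iU. \tag{B.4}$$

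Substituting $g_i=g_i^j+A_{ij}$ in the cross terms of $\Gamma$ gives

$$\Gamma=\widehat V+\sum_j\varepsilon_jk_j,\qquad k_j:=\sum_iA_{ji}\varepsilon_ig_i^j,$$

where $k_j$ does not depend on observation $j$.

**Step 2: $\mathbb E(\Gamma-\widehat V)^2\le C\mathcal E$.** By Lemma 2(a), Lemma 2(b), and Cauchy–Schwarz,

$$\sum_jk_j^2\le2\|A(\varepsilon\circ g)\|^2+2\sum_j\Big(\sum_iA_{ji}\varepsilon_iA_{ij}\Big)^2\le C\sum_i\varepsilon_i^2s_i .$$

For $l\ne j$, using $A^l_{jl}=0$,

$$\begin{aligned}\Delta_lk_j={}&A_{jl}\varepsilon_lg_l^j+\sum_iB_{jil}\varepsilon_ig_i-\sum_iB_{jil}\varepsilon_iA_{ij}\\ &+\sum_iA^l_{ji}\varepsilon_iA_{il}-\sum_iA^l_{ji}\varepsilon_iB_{ijl}.\end{aligned}$$

For each of the five terms, the sum of squares over $(j,l)$ is at most $C\sum_i\varepsilon_i^2s_i$. In order, the reasons are as follows.

1. We have $(g_l^j)^2\le2s_l$ and $\sum_jA_{jl}^2\le C$.
2. Lemma 2(c) applies with $c=\varepsilon\circ g$.
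3. Cauchy–Schwarz in $i$ applies, and $\sum_{i,l}B_{jil}^2\le C$ for each $j$.
4. For each $l$, Lemma 2(b) at the point $w^l$ gives $\|A^l\|_{\mathrm{op}}\le C$.
5. Cauchy–Schwarz in $i$ applies, and $\sum_i(A_{ji}^l)^2\le C$.

Since $s_i$ is independent of $\varepsilon_i$, Lemma 3 proves the claim.

**Step 3: the variance of $\widehat V$.** Direct calculation gives

$$\begin{aligned}\Delta_l\widehat V={}&\varepsilon_l^2g_l^2+2\sum_i\varepsilon_i^2g_iA_{il}-\sum_i\varepsilon_i^2A_{il}^2+2\varepsilon_l\sum_j\varepsilon_jA_{lj}A_{jl}\\ &+2\sum_{i,j}\varepsilon_i\varepsilon_jA_{ji}B_{ijl}-\sum_{i,j}\varepsilon_i\varepsilon_jB_{jil}B_{ijl}.\end{aligned}$$

Apply Lemma 2(b) to the second term. Apply Lemma 2(c), with $N_{ij}=\varepsilon_i\varepsilon_jA_{ji}$, to the fifth. For the third, fourth, and sixth, use Cauchy–Schwarz together with $\sum_iA_{il}^2\le C$ and $\sum_{i,j}B_{ijl}^2\le C$. This gives

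$$\sum_l(\Delta_l\widehat V)^2\le C\Big\{\sum_i\varepsilon_i^4(g_i^4+s_i)+\sum_{i,j}\varepsilon_i^2\varepsilon_j^2\Big(A_{ij}^2+\sum_lB_{ijl}^2\Big)\Big\}.$$

Take expectations, first conditionally on $w$. The Efron–Stein inequality and (B.3) yield

$$\operatorname{Var}\widehat V\le C(\mathcal E+\Lambda V). \tag{B.5}$$

**Step 4: the remainder in (B.4).** The variable $h_i$ does not involve $\varepsilon_i$, and $\mathbb E[|\varepsilon_i|\mid w_i]\le C$. Hence

$$\mathbb E\big[|\varepsilon_ig_i|(\Delta_iU)^2\big]\le C\,\mathbb E\big[|g_i|^3+h_i^2+g_i^2h_i^2\big].$$

For $l\ne j$, the difference $\Delta_lA_{ji}$ equals $B_{jil}$ if $l\ne i$ and $A_{ji}$ if $l=i$. So Lemma 3 gives $\sum_i\mathbb E[h_i^2]\le C\mathcal E$.

Next, write

$$g_ih_i=\sum_j\varepsilon_jA_{ji}g_i^j+\sum_j\varepsilon_jA_{ji}A_{ij}.$$

The square of the second sum is at most $C\sum_j\varepsilon_j^2A_{ji}^2$. Summed over $i$, it has expectation at most $C\mathcal E$.

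Lemma 3 applies to the first sum, with coefficients $A_{ji}g_i^j$. Their squares sum over $j$ to at most $Cs_i$, and $\Delta_i$ leaves them unchanged. For $l\ne i,j$,

$$\Delta_l(A_{ji}g_i^j)=B_{jil}\,g_i^j+A_{ji}^l(A_{il}-B_{ijl}).$$

By Lemma 2(b) and (c), these squares sum over $(j,l)$ to at most $Cs_i$. Therefore $\sum_i\mathbb E[g_i^2h_i^2]\le C\mathcal E$, and

$$\sum_i\mathbb E\big[|\varepsilon_ig_i|(\Delta_iU)^2\big]\le C\mathcal E+C\Big(V\sum_i\mathbb E[g_i^4]\Big)^{1/2}. \tag{B.6}$$

**Step 5: proof of (3.4).** Let $\delta:=\Lambda/V$. We may assume $\delta\le1/16$. Since $\Lambda\ge1$ and $\mathbb E[d_\tau]\le\Lambda^{3/2}$, (B.3) gives

$$\mathcal E\le C\delta V^2,\qquad \mathcal E\le C\delta^{1/2}V^{3/2}.$$

By Step 2, (B.5), and (B.6), the bound (B.4) is at most $C\delta^{1/2}$. The Kolmogorov distance from $U/\sqrt V$ to $N(0,1)$ is thus at most $C\delta^{1/4}$.

By (B.5) and Chebyshev's inequality, $\mathbb P(|\widehat V/V-1|>\delta^{1/4})\le C\delta^{1/2}$. Multiplying $t$ by $(1\pm\delta^{1/4})^{1/2}$ changes $\Phi(t)$ by at most $C\delta^{1/4}$. This proves (i).

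**Step 6: proof of (3.5).** We may assume that $L:=\kappa^{1/6}\ge4$. If $\Lambda\le\kappa^{-2/3}V$, then Step 5 gives the result. Suppose instead that $V<\kappa^{2/3}\Lambda$.

By (B.2), $\operatorname{Var}(g_i^2)\le C(1+\mathbb E[g_i^2])$. By Lemma 2(d), $\operatorname{Var}d_\tau\le C\,\mathbb E[d_\tau]$. One of the two terms of $\Lambda$ is at least $\Lambda/2$. Chebyshev's inequality, applied to the corresponding $g_i^2$ or to $1+d_\tau$, gives

$$\mathbb P(\widehat\Lambda<\Lambda/4)\le C/\Lambda.$$

Since $\widehat\Lambda\ge1$, the event $\widehat\Lambda<\Lambda/L$ is empty unless $\Lambda>L$. Its probability is therefore at most $C/L$. The left side of (3.5) is then at most

$$\frac CL+\mathbb P\Big(U^2>\frac{\kappa\Lambda}L\Big)\le\frac CL+L\kappa^{-1/3}\le C\kappa^{-1/6}.\qquad∎$$

### B.3 Proof of Corollary 1

(i) The Efron–Stein inequality and Lemma 2(b) give $\operatorname{Var}(g'\Pi)\le\mathbb E\|A'\Pi\|^2\le C\|\Pi\|^2$. Lemma 3 gives $\mathbb E(g'v)^2\le C\mathcal E$. By (B.3) and (3.6), $g'x/H\to_p1$. Hence

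$$\check\beta-\beta=U/g'x=O_p(\sqrt V/|H|)=o_p(1).$$

The difference $\widehat V(b)-\widehat V(\beta)$ is a quadratic in $b-\beta$ with no constant term. By Assumption 2, its coefficients have expected absolute value at most $C\mathcal E$. At $b=\check\beta$ it is therefore $O_p(\mathcal E\sqrt V/|H|)$, which is $o_p(V)$ by (3.6). Step 5 above now gives the remaining claims.

(ii) Let $\mathcal R:=\mathbb E\|f(x+\tau G)-\Pi\|^2$, so that

$$\mathcal R=\mathbb E\|\bar f(x)-\Pi\|^2+\tau^2\,\mathbb E[d_\tau].$$

By (2.4), $(g_i-\bar f_i(x))^2\le C\operatorname{Var}_G(f_i(x+\tau G))$. With Lemma 2(a), this gives

$$\mathbb E\|g-\Pi\|^2+\mathbb E\|A\|_F^2\le C\mathcal R.$$

By Lemma 3, both $(g-\Pi)'\varepsilon$ and $(g-\Pi)'v$ have second moments $o(\|\Pi\|^2)$. It follows that $V$ has the same order as $\|\Pi\|^2$, that $H/\|\Pi\|^2\to1$, and that $\Lambda+\mathbb E[d_\tau]=o(V)$. The conditions of (i) and the expansion follow.

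(iii) Let $c^*$ minimize $\omega_c\sqrt{V_c}/|H_c|$. This index is independent of the data, so its $t$-statistic is asymptotically standard normal. Each standard error is ratio consistent, and $\log\omega_c-\log\omega_{c'}$ has a bounded density for $c\ne c'$. Hence $\mathbb P(\widehat c\ne c^*)\to0$. The bound on $\mathrm{se}_{\widehat c}$ holds by construction. ∎

### B.4 Proof of Proposition 1

Let $x_i$ be i.i.d. Bernoulli$(1/2)$. Let $\varepsilon_i$ be $x_i-1/2$ plus an independent standard normal variable. Take $M=1$ and any $\lambda>0$. Put $c:=1/100$ and $h(s):=k^{(s\bmod k)-k}\in(0,1)$.

**The dictionary.** For $x\in\{0,1\}^n$ with $S(x):=\sum_ix_i\ge n/3$, let $\hat x:=x/\|x\|$ and define

$$\eta(x):=\frac{c\,h(S(x))}{\sqrt n}(\mathbf 1-x),\qquad u(x):=\frac{\sqrt n}4\hat x-\eta(x),\qquad m(x):=x-u(x).$$

Then $\eta(x)\perp x$ and $\|\eta(x)\|\le c$. The dictionary has one column for each such $x$, namely

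$$n\lambda\,\frac{m(x)}{m(x)'u(x)}.$$

Let $\tilde x\ne x$ be another such vector, and let $\delta$ be $\sqrt n$ times the distance between the two unit vectors. Then $\delta\ge1$, because in some coordinate one unit vector is zero and the other is at least $n^{-1/2}$.

Write $m(x)=\varrho\hat x+\eta(x)$, where $\varrho\in[\sqrt n/4,\sqrt n]$. Using $\eta(\tilde x)\perp\tilde x$,

$$m(x)'\{u(x)-u(\tilde x)\}\ge\frac{\delta^2}{32}-c\delta-c\Big(\frac\delta4+2c\Big)>0 .$$

Also $m(x)'u(\tilde x)\ge-2c\sqrt n$ and $m(x)'u(x)\ge n/16-c^2$. Hence $|m(x)'u(\tilde x)|<m(x)'u(x)$ for every pair of distinct vectors. These are the LASSO optimality conditions, so $f(x)=m(x)$ whenever $S(x)\ge n/3$.

**The statistic.** Let $S:=S(x)$ for the observed $x$. Outside an event of exponentially small probability, $S\ge n/3+2$. In that case, for $i\ne j$,

$$g_i=\frac{c\,h(S-x_i)}{\sqrt n},\qquad A_{ij}A_{ji}=\frac{c^2x_ix_j}n\{h(S-1)-h(S-2)\}^2 .$$

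Since $\mathbb E[\varepsilon_ix_i]=1/4=-\mathbb E[\varepsilon_i(1-x_i)]$, the law of large numbers gives

$$\frac U{\sqrt n}=\frac c4\{h(S-1)-h(S)\}+o_p(1),\qquad \frac{\widehat V}n=\frac{c^2}{16}\{h(S-1)-h(S-2)\}^2+o_p(1).$$

The first expansion shows that $\liminf V/n>0$. Since $|g_i|\le\sqrt n$ always, $\max_i\mathbb E[g_i^2]$ is bounded.

When $S\bmod k\ge2$, the ratio of the two increments of $h$ is $k$. Finally, $S\bmod k$ is asymptotically uniform, so this event has limiting probability $1-2/k$. ∎
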